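# Sharp Risk Laws for General Multi-User Distributed Computing

Claude

*Autonomous unpublished manuscript*

### Duplicate-Insensitive Encoding of RKHS Targets on Arbitrary Topologies

**Abstract.** In Khalesi's General Multi-User Distributed Computing (GMUDC) model, each of $N$ servers computes a fraction $\gamma$ of $L$ subfunctions and broadcasts to a fraction $\delta$ of $K$ users. Each user wants a function of norm at most $B$ in the reproducing-kernel Hilbert space (RKHS) of a shift-invariant kernel. We determine the order of the minimax risk when each server sends $b\ge\log_2N$ bits that do not depend on the targets. The kernel and the inputs enter through one number, the *interaction index*. The hypotheses of the original analysis bound this index independently of $L$.

For bounded index, the worst-user risk on every fixed topology is $\Theta(B^2/(1+bd_{\min}))$, where $d_{\min}$ is the least number of servers joining a subfunction to a user. On random topologies the average risk is $\Theta\big(B^2[(1+b\gamma\delta N)^{-1}+(1-\gamma\delta)^N]\big)$. This improves the previously stated rate by a factor $\gamma$, removes the number of essential coordinates from the coverage term, and has a matching converse. We also show that the earlier bounds fail as stated, and that a polynomial dependence on the index is unavoidable.

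## I. Introduction

The trade-off between computation and communication with many users has mostly been studied for linear demands [2]–[4]. Khalesi [1] extended the question to RKHS targets and arbitrary overlapping topologies. That paper poses a *quenched* problem P1, where the topology is fixed, and an *annealed* problem P2, where it is random.

For a scheme sending $T$ masked random Fourier features per server, [1, Thm. 1] states a quenched bound with leading term $B^2/(\gamma^2m_{\rm harm})$. Here $m_{\rm harm}$ is the harmonic mean of the numbers of symbols the users receive. Apart from ridge-regression terms, the annealed bound [1, Thm. 2] has order

$$\frac{B^2}{\gamma^2\delta NT}+r_{\rm avg}\,e^{-\gamma\delta N}+e^{-c\delta N},\tag{1}$$

where $r_{\rm avg}\le L$ is the average number of coordinates on which a target depends.

Two obstacles arise (Proposition 1). A linear decoder cannot reproduce an interaction between coordinates that no single server holds. Also, one unrestricted real symbol can carry a server's entire input, so no spectral converse holds for such symbols. We therefore allow nonlinear decoders and count bits. This restricts the encoders of [1], so our upper bounds also hold for real-valued symbols.

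**Methods and novelties.** A user must combine coordinates that reach it with unequal multiplicities, and these multiplicities differ among the users of the same broadcast. We factor each kernel feature into a scalar exponential and a power series. The exponential is estimated from OR bits, which are unaffected by duplicates. Each estimate involves only a small random fraction of the servers, so replication increases the number of independent estimates. The power series is estimated from a Poisson number of one-bit projections.

**Meaning of tightness.** For the quenched worst-user risk and for the annealed risk, our upper and lower bounds differ by a factor that depends only on the interaction index. They are minimax bounds, and a particular kernel may be easier. For the user-averaged quenched risk, we obtain matching bounds when $d_{\min}\gtrsim\gamma\delta N$.

**Comparison with previous work.** Minimum replication is known to govern the linear computation of a sum at one receiver [5]; see [6] for several linear demands. Gu et al. [8] compute random Fourier features [7] on disjoint coordinate blocks by adding real partial phases. The additive nature of sparse random features is described in [9]. These works do not give finite-rate RKHS risk bounds for overlapping broadcasts.

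Our construction uses several known ideas:

- linear counting [10] and duplicate-insensitive aggregation [11];
- debiasing by random truncation [12] and the Poisson estimator of an exponential [13];
- random-sign sketches [14] and product estimators of power-series kernels [15];
- the second-moment expansion of Poisson functionals [16].

**Main Contributions**

- A quenched law for every topology, with a separate guarantee for each user (Theorem 1).
- An annealed law in which the rate term and the coverage term are both sharp (Theorem 2).
- A proof that no such annealed law holds uniformly over all shift-invariant kernels (Theorem 3).

### A. Paper Organization

Section II gives the model and Section III the main results. Section IV compares them with [1], and Section V concludes. Proofs are in the appendices.

*Notation.* We write $[n]=\{1,\dots,n\}$. The letter $C$ denotes an absolute constant that may change from line to line. Mutual information $\mathrm I$ is in bits. Multilinear forms carry the Hilbert–Schmidt norm.

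## II. System Model

The vector $w\in\mathbb R^L$ of subfunction outputs is random and takes values in a set $\mathcal W$. The kernel $\mathsf K(u-v)$ is real, continuous and positive definite, with $\mathsf K(0)=1$ and RKHS $\mathcal H$. An *instance* consists of the kernel and the law of $w$.

Server $n$ holds the coordinates in $\mathcal S_n\subseteq[L]$, where $|\mathcal S_n|\le\Gamma=\gamma L$. It broadcasts to the users in $\mathcal T_n\subseteq[K]$, where $|\mathcal T_n|\le\Delta=\delta K$. Its $T$ shots together carry $b\ge1$ bits. Define

$$d_{k\ell}=|\{n:\ell\in\mathcal S_n,\ k\in\mathcal T_n\}|,\qquad d_k=\min_\ell d_{k\ell},\qquad d_{\min}=\min_kd_k,\qquad \bar d=\gamma\delta N.$$

### A. Problem Formulation

As in the random-feature scheme of [1], encoders may use public randomness and may depend on the instance, but not on the targets. They are *oblivious* if the encoder of server $n$ depends on the topology only through $\mathcal S_n$.

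A decoder knows its target, the public randomness and the topology. Our decoders use only the identities and assignments of the servers they hear. The ridge decoder of [1] is also fitted to the realized topology.

### B. Risk Criteria (Quenched vs. Annealed)

For given encoders, the risk of user $k$ is

$$\mathcal R_k=\sup_{\|h\|_{\mathcal H}\le B}\ \inf_{\text{decoders}}\ \mathbb E\big(\hat h-h(w)\big)^2.$$

In the quenched case, the expectation is over $w$ and the public randomness. In the annealed case, it is also over independent uniformly random sets $\mathcal S_n,\mathcal T_n$ of sizes $\Gamma,\Delta$.

### C. Optimization Problems

The suprema below run over instances of interaction index at most $\Lambda$, as defined in Section III-A.

**P1 (Quenched design).** For a fixed topology, determine

$$\mathcal R^{\max}_\Lambda=\sup\inf_{\text{encoders}}\max_k\mathcal R_k,\qquad \mathcal R^{\rm avg}_\Lambda=\sup\inf_{\text{encoders}}\frac1K\sum_k\mathcal R_k.$$

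**P2 (Annealed design).** Determine $\overline{\mathcal R}_\Lambda$, which is defined like $\mathcal R_\Lambda^{\rm avg}$ but with annealed risks and oblivious encoders.

## III. Results

### A. Setup and Assumptions

For each $\ell$, let $\chi_\ell$ be a continuous map from $\mathbb R$ into a separable real Hilbert space, with $\chi_\ell(0)=0$, such that

$$\tfrac12\|\chi_\ell(u)-\chi_\ell(v)\|^2=\psi_\ell(u-v)$$

for some function $\psi_\ell$. Examples are $\psi_\ell=0$ and $\psi_\ell(t)=|t|^p$ with $0<p\le2$ [17]. We require $\bar\psi=\sup_{w\in\mathcal W}\sum_\ell\psi_\ell(w_\ell)<\infty$.

Consider a representation

$$\mathsf K(t)=\int\exp\Big(i\omega^\top t-s\sum_\ell\psi_\ell(t_\ell)\Big)\,\mu(d\alpha),\qquad\alpha=(\omega,s)\in\mathbb R^L\times[0,\infty),\tag{2}$$

where $\mu$ is a probability measure. Let $\theta_\ell\in(-\pi,\pi]$ equal $\omega_\ell w_\ell$ modulo $2\pi$, and set

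$$\Theta_\alpha=\sup_{w\in\mathcal W}\sum_\ell|\theta_\ell|,\qquad\Psi_\alpha=s\bar\psi,\qquad\Lambda_\alpha=1+\Theta_\alpha^2+\Psi_\alpha^3.$$

An instance has **interaction index at most $\Lambda$** if some representation (2) satisfies $\int\Lambda_\alpha\,d\mu\le\Lambda$.

By Bochner's theorem, every kernel has a representation with $s=0$. This gives the first three rows of the table. The last two use $\omega=0$ and $s=1$.

| Kernel | Inputs | Index at most |
|---|---|---|
| Any | Any | $1+\pi^2L^2$ |
| Spectral second moment $m_2$ | $\lVert w\rVert_2\le R$ | $1+m_2R^2$ |
| Mixture of kernels involving at most $p$ coordinates each | Any | $1+\pi^2p^2$ |
| $\exp(-\lVert t\rVert_2^2/2\rho^2)$ | $\lVert w\rVert_2\le R$ | $1+(R^2/2\rho^2)^3$ |
| $\exp(-\lVert t\rVert_1/\rho)$ | $\lVert w\rVert_1\le R$ | $1+(R/\rho)^3$ |

The second row is the setting in which [1, Lemma 1] is argued, with constants that also depend on the kernel and on $R$. The last two rows go beyond it: $m_2=L/\rho^2$ for the Gaussian kernel, and $m_2=\infty$ for the Laplacian kernel. Unlike [1], we do not assume that $\gamma$ is bounded below.

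### B. Main Results

In both theorems, $\Lambda\ge11$ and $b\ge\max\{1,\log_2N\}$.

**Theorem 1 (Quenched law).** *The following hold on every topology.*

*(a) The worst-user risk satisfies*

$$\frac{B^2}{24(1+bd_{\min})}\le\mathcal R^{\max}_\Lambda\le\frac{C\Lambda B^2}{1+bd_{\min}}.$$

*(b) Every instance of index at most $\Lambda$ has oblivious encoders, the same for all topologies, under which every user has*

$$\mathcal R_k\le\frac{C\Lambda B^2}{1+bd_k/\log_2(2N)}.$$

*Conversely, for each $k$ there is an instance of index at most $11$ on which all encoders have $\mathcal R_k\ge B^2/(24(1+bd_k))$.*

*(c) We have $\mathcal R^{\rm avg}_\Lambda\ge B^2/(96(1+b\bar d))$. Hence, for fixed $\Lambda$, the average risk has order $B^2/(1+b\gamma\delta N)$ whenever $d_{\min}\gtrsim\bar d$.*

*Remark 1.* With $\lceil\log_2(2N)\rceil$ bits per shot, part (b) gives $\mathcal R_k\le C\Lambda B^2/(1+Td_k)$ for every $T\ge1$. Suppose user $k$ receives $m_k$ symbols and its servers cover the coordinates evenly, so that $Td_k\asymp\gamma m_k$. The rate is then $1/(\gamma m_k)$, compared with $1/(\gamma^2m_k)$ in [1]. For uneven coverage, the converse shows that $d_k$ must replace the symbol count.

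**Theorem 2 (Annealed law).** *For all $K,N,L,\Gamma,\Delta$,*

$$\frac{B^2}{192}\left[\frac1{1+b\gamma\delta N}+(1-\gamma\delta)^N\right]\le\overline{\mathcal R}_\Lambda\le C\Lambda B^2\left[\frac1{1+b\gamma\delta N}+(1-\gamma\delta)^N\right].$$

*The lower bound also holds for encoders that know the topology.*

*Remark 2.* For bounded index there is no coverage threshold at $\gamma\delta N\asymp\log r_{\rm avg}$. The risk tends to zero whenever $\gamma\delta N\to\infty$, even if every user misses some essential coordinates.

*Remark 3.* There is no training term because the decoder knows its target. A user may instead decode an independently obtained estimate $\tilde h$ of norm at most $B$. By the triangle inequality, its error is then at most twice the stated bound plus $2\,\mathbb E(\tilde h(w)-h(w))^2$.

### C. Proof Sketches of Theorems 1 and 2

Representation (2) writes $h(w)$ as an average of products $e^{a_\alpha}g_\alpha$. The exponent $a_\alpha$ is a sum over coordinates, and $g_\alpha$ is a power series. If each coordinate reaches the user through at least $d$ servers, an unbiased estimate of $e^{a_\alpha}$ costs each server $O(\Lambda_\alpha/d)$ bits on average. About $bd/\Lambda$ such estimates fit in the budget, and one further sketch estimates all the $g_\alpha$.

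For the converse, we place about $3bd_{k\ell}$ independent signs in coordinate $\ell$. User $k$ receives only $bd_{k\ell}$ bits about them.

### D. Worked Example for Theorem 1: A Gaussian-RKHS Instance

Take $\mathsf K(t)=e^{-\|t\|^2/2}$ and $\|w\|\le1$. The index is at most $9/8$ in every dimension. Partition the coordinates into blocks of size $\Gamma$ and the users into groups of size $\Delta$. Give each block–group pair $\bar d$ servers, assuming $1/\gamma$, $1/\delta$ and $\bar d$ are integers. By Theorem 1, the risk is $O(B^2/(b\bar d))$.

If $\Gamma\ge D:=3b\bar d$, this order is optimal for the Gaussian kernel itself. Let $w$ have independent uniform entries $\pm D^{-1/2}$ on $D$ coordinates of one block, and zeros elsewhere. For a sign vector $u$ on those coordinates, the target $h_u(w)=BD^{-1/2}\langle u,w\rangle e^{-\|w\|^2/2}$ has norm $B$. Inequality (12) of Appendix E shows that the error, averaged over $u$, is at least $B^2/(2eD)$.

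## IV. Comparison

We first show why neither side of [1, Thm. 1] can be kept in its original form.

**Proposition 1.**

*(a) Suppose that arbitrary measurable real-valued symbols are allowed. For every $T\ge1$, the optimal errors of all users are attained simultaneously and equal $\mathbb E\operatorname{Var}(h_k(w)\mid w_\ell:d_{k\ell}>0)$, where $h_k$ is the target of user $k$.*

*(b) For $L=2$ and $\Gamma=1$, there is a Gaussian-kernel instance with bounded inputs, and a target of norm $B$, on which every linear decoder has error at least $e^{-2}B^2$. This holds for all encoders, all topologies, and all $N$ and $T$.*

By (a), full coverage gives zero risk, although the eigenvalue tail in the converse of [1] can be positive. By (b), masked features with ridge decoding need not have vanishing risk as the numbers of features and samples grow.

The constants in [1, Thms. 1–2] are stated to be absolute. Our last theorem shows that a dependence on the instance is necessary at finite rate, even with nonlinear decoders.

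**Theorem 3.** *Let $\mathsf K(t)=\cos(\sum_\ell t_\ell)$, let $w$ be uniform on $\{0,\pi\}^L$, and let $h(w)=B\cos(\sum_\ell w_\ell)$. If*

$$\min\{\Gamma,L-\Gamma\}\ge2^{12}N^5b^2,$$

*then every oblivious design has annealed error at least $B^2/2$ on this target.*

For example, take $\gamma=\delta=1/2$ and $N=\lceil8\ln L\rceil$. A given user has full coverage with probability at least $1-1/L$, yet its error stays above $B^2/2$ up to $b=L^{1/2-o(1)}$. The index is $O(L^2)$. Hence the factor $\Lambda$ in Theorem 2 cannot be replaced by $\Lambda^c$ with $c<1/4$.

## V. Conclusion

For bounded interaction index, minimum replication determines the worst-user GMUDC risk on every topology. On random topologies, the risk has the order of the rate term $1/(1+b\gamma\delta N)$ plus the probability of missing one specified coordinate.

### Future Research Directions

The following questions remain open.

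- **Dependence on the index.** The best exponent of $\Lambda$ in Theorem 2 lies between $1/4$ and $1$.
- **Unbalanced topologies.** We have not determined $\mathcal R_\Lambda^{\rm avg}$ when $d_{\min}\ll\bar d$, or whether the logarithm in Theorem 1(b) is needed.
- **Learned decoders.** We have not bounded the number of samples needed to learn a decoder from received bits and labels alone.

## Appendix A. Proof of Theorem 1 and Theorem 2

### 1) Factorization of the target

Fix a user $k$, a target $h$ and an input $w\in\mathcal W$. Let $V=\{\ell:d_{k\ell}>0\}$, and let $w^V$ be $w$ with the coordinates outside $V$ set to zero. We omit the subscript $\alpha$ when it is fixed. Put

$$x_\ell=\sqrt s\,\chi_\ell(w_\ell),\qquad x=\bigoplus_{\ell\in V}x_\ell,\qquad a=\sum_{\ell\in V}\big(i\theta_\ell-s\psi_\ell(w_\ell)\big).$$

Then $\sum_{\ell\in[L]}\|x_\ell\|^2\le2\Psi$ and $|e^a|^2=e^{-\|x\|^2}$.

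The sequence $e^a(x^{\otimes p}/\sqrt{p!})_{p\ge0}$ is a unit vector that depends on $w^V$. For two inputs with difference $t$, the inner product of these vectors is the integrand in (2). Taken over all $\alpha$, they therefore form a feature map for $\mathsf K$.

Every RKHS function is a linear functional of the feature map, with the same norm. This is immediate for finite combinations of kernel sections, and extends by continuity. Thus

$$h(w^V)=\int e^{a_\alpha}g_\alpha\,d\mu,\qquad g_\alpha=g_\alpha(x)=\sum_{p\ge0}\frac{f_{\alpha,p}[x,\dots,x]}{\sqrt{p!}}.\tag{3}$$

The $f_{\alpha,p}$ are symmetric complex $p$-linear forms that do not depend on $w$ or on the topology. With $\|f_\alpha\|^2=\sum_p\|f_{\alpha,p}\|^2$, we have

$$\int\|f_\alpha\|^2d\mu\le B^2,\qquad|e^{a_\alpha}g_\alpha|\le\|f_\alpha\|.$$

### 2) Achievability

For real $d\ge1$, define

$$\sigma_\ell=|\theta_\ell|+s\psi_\ell(w_\ell),\qquad\Xi=1+\Theta+\Psi,\qquad\kappa_\ell=2+d\,\mathbf 1\{0<d_{k\ell}<d\}.$$

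Note that $\sum_\ell\sigma_\ell\le\Theta+\Psi\le\min\{\Xi,\Lambda_\alpha\}$. Lemmas 1 and 2 estimate the two factors in (3) on an arbitrary fixed topology.

**Lemma 1.** *For each $\alpha$ and $d\ge1$, there is an oblivious protocol from which the user obtains $\hat A$ with*

$$\mathbb E\hat A=e^a,\qquad\mathbb E|\hat A|^2\le|e^a|^2\mathcal E_\alpha,\qquad\mathcal E_\alpha:=\exp\Big(\sum_\ell\frac{\sigma_\ell\kappa_\ell}{8\Xi}\Big).$$

*The length $M_n$ of the message of server $n$ is determined by the public randomness. It satisfies $\mathbb E\,16^{M_n}\le\exp(C_0\Lambda_\alpha/d)$ for an absolute constant $C_0$.*

**Lemma 2.** *There is an oblivious protocol, not depending on $\alpha$ or $d$, whose message lengths are public Poisson variables of mean $b/50$. From it the user obtains, for each $\alpha$, an estimate $\hat g_\alpha$ with*

$$|e^a|^2\,\mathbb E|\hat g_\alpha-g_\alpha|^2\le\frac Cb\sum_{\ell\in V}\frac{c_\ell}{d_{k\ell}}.$$

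*The numbers $c_\ell\ge0$ do not depend on the topology, and $\sum_\ell c_\ell\le\Lambda_\alpha\|f_\alpha\|^2$.*

The next lemma combines the two estimates under a hard bit budget.

**Lemma 3.** *For every finite nonempty $\mathcal D\subset[1,N]$, there are oblivious $b$-bit encoders with the following property. Let the topology be fixed or random, and suppose that some $d\in\mathcal D$ satisfies*

$$\mathbb P(0<d_{k\ell}<d)\le e^{-d/4}\quad\text{for all }\ell.\tag{4}$$

*Then user $k$ has a decoder with $\mathbb E(\hat h-h(w^V))^2\le C\Lambda B^2|\mathcal D|/(bd)$ for every $w\in\mathcal W$.*

*Upper bounds in Theorem 1.* The output zero has risk at most $B^2$. This settles (a) when $d_{\min}=0$, and (b) when $d_k=0$. Otherwise $w^V=w$. For (a), apply Lemma 3 with $\mathcal D=\{d_{\min}\}$. For (b), let $\mathcal D$ consist of the powers of two in $[1,N]$, and let user $k$ use the largest one not exceeding $d_k$. Since $|\mathcal D|\le\log_2(2N)\le2b$, the stated bound follows.

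*Upper bound in Theorem 2.* Here $d_{k\ell}\sim\mathrm{Binomial}(N,\gamma\delta)$. Take $\mathcal D=\{d\}$ with $d=\max\{1,\bar d/2\}$. If $d=1$, the event in (4) is empty. Otherwise, Chernoff's inequality bounds its probability by $e^{-\bar d/8}=e^{-d/4}$. So Lemma 3 applies, and $1/(bd)\le3/(1+b\bar d)$.

It remains to account for the uncovered coordinates. Using the reproducing property, (2), and $|1-e^z|\le|z|$ for $\operatorname{Re}z\le0$,

$$|h(w)-h(w^V)|^2\le2B^2\big(1-\mathsf K(w-w^V)\big)\le2B^2\int\sum_{\ell\notin V}\sigma_\ell\,d\mu.$$

Since $\mathbb P(\ell\notin V)=(1-\gamma\delta)^N$, the expectation of the right side is at most $2\Lambda B^2(1-\gamma\delta)^N$. The triangle inequality gives the upper bound.

### 3) Converse

**Lemma 4.** *For every $\ell\in[L]$ and integer $D\ge1$, there is an instance of index at most $11$, together with a finite family of targets of norm at most $B$, with the following property. On any topology and under any encoders, a user with $3bd_{k\ell}\le D$ has error at least $B^2/(8D)$ on average over the family.*

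For Theorem 1(a) and (b), choose $\ell$ with $d_{k\ell}=d_k$ and take $D=3bd_k+1$.

For Theorem 1(c), note that $\sum_{k,\ell}d_{k\ell}\le N\Gamma\Delta$. Hence some $\ell$ has $K^{-1}\sum_kd_{k\ell}\le\bar d$, and at least half of the users have $d_{k\ell}\le2\bar d$. Taking $D=\lfloor6b\bar d\rfloor+1$ gives average risk at least $B^2/(96(1+b\bar d))$.

For Theorem 2, the same $D$ gives the same bound, because $\mathbb P(d_{k1}\le2\bar d)\ge1/2$. Taking $D=1$ instead gives the bound $\frac18B^2\,\mathbb P(d_{k1}=0)=\frac18B^2(1-\gamma\delta)^N$. The larger of these two bounds is at least their average. ∎

## Appendix B. Proof of Lemma 1

*Step 1: sampling the servers.* Let $q(u)=\max\{e^{-du/2},1/d\}$ on $[0,1]$. Draw public independent uniform variables $U_1,\dots,U_N,J$ on $[0,1]$. Call server $n$ *active* if $J\le q(U_n)$. This has probability $\int_0^1 q\le3/d$.

For a nonempty set $A$ of servers, put $U_A=\min_{n\in A}U_n$. We claim that if $A$ contains all of the user's servers that hold some $\ell\in V$, then

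$$\mathbb E[1/q(U_A)]\le\kappa_\ell.\tag{5}$$

If $d_{k\ell}<d$, this follows from $1/q\le d$. Otherwise $\mathbb P(U_A>u)\le e^{-du}$, so $\mathbb Ee^{dU_A/2}\le2$.

*Step 2: a sum without double counting.* Let $\nu_\ell\ge0$ be known to every holder of coordinate $\ell$, with $\sum_\ell\nu_\ell\le\Xi$. We estimate $\nu=\sum_{\ell\in V}\nu_\ell$.

Set $M=64\,\Xi$. Draw a public integer $r\ge1$ with probabilities $\pi_r=31\cdot32^{-r}$, and then $r$ independent *markings*. Each marking selects every coordinate $\ell$ independently, with probability $1-e^{-\nu_\ell/M}$. It does so by comparing this number with a public uniform variable, so all holders of $\ell$ agree. Each active server sends $r$ bits. Bit $j$ states whether the server holds a coordinate selected in marking $j$.

Let $A_j$ be the set of the user's servers, active or not, that hold a coordinate selected in marking $j$. If some $A_j$ is empty, put $\hat\nu=0$. Otherwise put

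$$\hat\nu=\frac M{r\pi_r}\cdot\frac{\mathbf 1\{J\le q(u)\}}{q(u)},\qquad u=\max_{j\le r}U_{A_j}.$$

The user can compute $\hat\nu$. Since $q$ is nonincreasing, $\hat\nu\ne0$ exactly when every $A_j$ contains an active server. In that case the server attaining each $U_{A_j}$ is active, so the user knows $u$.

Each $A_j$ is nonempty with probability $p=1-e^{-\nu/M}\le1/64$. Averaging first over $J$ gives

$$\mathbb E\hat\nu=M\sum_{r\ge1}p^r/r=\nu.$$

By (5) and a union bound over the selected coordinates,

$$\mathbb E\big[1/q(U_{A_j});\,A_j\ne\emptyset\big]\le\sum_\ell\nu_\ell\kappa_\ell/M.$$

Now use $1/q(u)\le\sum_j1/q(U_{A_j})$. In the $j$-th term, the other markings contribute a factor $p^{r-1}$ by independence. Hence

$$\mathbb E\hat\nu^2\le\sum_{r\ge1}\frac{M^2}{r^2\pi_r}\,r\,p^{r-1}\sum_\ell\frac{\nu_\ell\kappa_\ell}M\le133\,\Xi\sum_\ell\nu_\ell\kappa_\ell.\tag{6}$$

*Step 3: exponentiation.* Let $\lambda=1064\,\Xi^2$. Repeat Steps 1 and 2 independently a public $\mathrm{Poisson}(\lambda)$ number of times, obtaining $\hat\nu_1,\hat\nu_2,\dots$. For complex $z$ with $|z|=1$, set $\Pi=\prod_j(1+z\hat\nu_j/\lambda)$. The Poisson generating function gives

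$$\mathbb E\Pi=e^{z\nu},\qquad\mathbb E|\Pi|^2=|e^{z\nu}|^2\exp(\mathbb E\hat\nu^2/\lambda).\tag{7}$$

Let $\hat A$ be the product of three independent estimates of this kind, with

$$(\nu_\ell,z)=(\theta_\ell^+,\,i),\qquad(\theta_\ell^-,\,-i),\qquad(s\psi_\ell(w_\ell),\,-1),$$

where $\theta_\ell^\pm=\max\{\pm\theta_\ell,0\}$. The three values of $\nu_\ell$ add up to $\sigma_\ell$. So (6) and (7) give both moment claims.

Finally, $\mathbb E16^r=31$. Hence $\mathbb E16^{M_n}\le\exp(3\lambda\cdot(3/d)\cdot30)$, and $\lambda\le C\Lambda_\alpha$. ∎

## Appendix C. Proof of Lemma 2

If $\bar\psi=0$, then $g=f_0$ is known to the user. Assume $\bar\psi>0$, and put $\lambda=b/50$.

*Encoder.* Server $n$ knows $v=\bigoplus_{\ell\in\mathcal S_n}\chi_\ell(w_\ell)$, which satisfies $\|v\|^2\le2\bar\psi$. It sends a $\mathrm{Poisson}(\lambda)$ number of bits $\beta=\epsilon\operatorname{sign}\langle G,v\rangle$, where $\operatorname{sign}0=1$. Here $G$ is a public standard Gaussian sequence on the blocks in $\mathcal S_n$, and $\epsilon$ is an independent sign of mean $\|v\|/\sqrt{2\bar\psi}$. All draws are independent across bits and servers.

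The vector $\sqrt{\pi\Psi}\,\beta G$ has mean $\sqrt s\,v$. Since $\beta^2=1$, its second-moment operator is $\pi\Psi$ times the identity on those blocks.

*Decoder.* Put

$$\tau=\frac1{2+2\Psi},\qquad\tau_\ell=\frac{\pi\Psi}{\lambda d_{k\ell}}\quad(\ell\in V),\qquad V'=\{\ell\in V:\tau_\ell\le\tau\}.$$

Let $x'$ be the restriction of $x$ to $V'$. For each received bit, form $y$ by multiplying block $\ell$ of $\sqrt{\pi\Psi}\,\beta G$ by $\mathbf 1\{\ell\in V'\}/(\lambda d_{k\ell})$. These points form a finite Poisson process. Its intensity measure $\eta$ satisfies

$$\int y\,d\eta=x',\qquad\int y\otimes y\,d\eta=\bigoplus_{\ell\in V'}\tau_\ell\,\mathrm{Id}.\tag{8}$$

The user outputs

$$\hat g=\sum_I\sqrt{|I|!}\;f_{|I|}\big[(y_j)_{j\in I}\big],$$

where $I$ runs over all subsets of the points.

In infinite dimension, (8) is understood by testing against fixed vectors. Each summand of $\hat g$ is then a product of received signs and an $L^2$-convergent multilinear series in public Gaussians, so it is well defined. We may assume that only finitely many $f_p$ are nonzero, because the bounds below are uniform over $\|f\|\le1$ and extend by continuity.

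*Variance.* For a Poisson process, the expected sum of a function over ordered $m$-tuples of distinct points equals its integral against $\eta^{\otimes m}$. Thus $\mathbb E\hat g=g(x')$.

Expand $|\hat g|^2$ over pairs $(I,I')$, and group the pairs by $r=|I\cap I'|$, $j=|I\setminus I'|$ and $j'=|I'\setminus I|$. Ordering these three parts introduces the factor $1/(r!\,j!\,j'!)$. We obtain

$$\mathbb E|\hat g|^2=\sum_{r\ge0}\frac1{r!}\int\Big|\sum_{j\ge0}\frac{\sqrt{(r+j)!}}{j!}\,f_{r+j}[y_1,\dots,y_r,x',\dots,x']\Big|^2d\eta^{\otimes r}.\tag{9}$$

The term $r=0$ equals $|g(x')|^2$.

For $p\ge1$, let $f_{p,\ell}$ be $f_p$ with its first argument restricted to block $\ell$, and put

$$F_p^2=\sum_{\ell\in V}(\tau_\ell/\tau)\|f_{p,\ell}\|^2.$$

For $r\ge1$, (8) shows that the form in (9) has $L^2(\eta^{\otimes r})$ norm at most $\tau^{r/2}\|x\|^jF_{r+j}$. The Minkowski and Cauchy–Schwarz inequalities now give

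$$\operatorname{Var}\hat g\le\Big(\sum_{p\ge1}F_p^2\Big)\sum_{j\ge0}\frac{\|x\|^{2j}}{j!}\sum_{r\ge0}\binom{r+j}r\tau^r=\frac{e^{\|x\|^2/(1-\tau)}}{1-\tau}\sum_{p\ge1}F_p^2.$$

Since $\tau\le1/2$ and $\|x\|^2\tau/(1-\tau)\le1$, this is at most $2e\cdot e^{\|x\|^2}\sum_pF_p^2$.

*Bias.* We have $\langle x,x'\rangle=\|x'\|^2$, and every $\ell\in V\setminus V'$ has $\tau_\ell/\tau>1$. By Cauchy–Schwarz,

$$|g(x)-g(x')|^2\le\|f\|^2\big(e^{\|x\|^2}-e^{\|x'\|^2}\big)\le\|f\|^2e^{\|x\|^2}\sum_{\ell\in V}\frac{\tau_\ell}\tau\|x_\ell\|^2.$$

Add the variance and the squared bias, and use $\tau_\ell/\tau\le100\pi(1+\Psi)^2/(bd_{k\ell})$. This proves the stated inequality with

$$c_\ell=\tfrac18(1+\Psi)^2\Big(\sum_{p\ge1}\|f_{p,\ell}\|^2+\|f\|^2\|x_\ell\|^2\Big).$$

These numbers do not depend on the topology. Their sum is at most $\frac14(1+\Psi)^3\|f\|^2\le\Lambda_\alpha\|f\|^2$. ∎

## Appendix D. Proof of Lemma 3

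*Construction.* For each $d\in\mathcal D$, let

$$D=\max\Big\{1,\Big\lfloor\frac{bd\ln2}{2C_0\Lambda|\mathcal D|}\Big\rfloor\Big\},\qquad\text{so that}\qquad\frac1D\le\frac{C\Lambda|\mathcal D|}{bd}.$$

Split $\mu$ at the quantiles of $\Lambda_\alpha$, dividing atoms if necessary. This writes $\mu=D^{-1}\sum_{j=1}^D\mu_j$ with probability measures $\mu_j$, where the values of $\Lambda_\alpha$ under $\mu_j$ do not exceed those under $\mu_{j+1}$.

Draw public independent $\alpha_j\sim\mu_j$ for $j<D$. Almost surely,

$$\sum_{j<D}\Lambda_{\alpha_j}\le\sum_{j<D}\int\Lambda_\alpha\,d\mu_{j+1}\le D\Lambda.\tag{10}$$

Run the protocol of Lemma 1 for every $d$ and every $\alpha_j$, and the protocol of Lemma 2 once. All runs use independent randomness.

*Bit budget.* All lengths are public, so the messages can be concatenated without delimiters. By (10), the total length $M_n^{\rm tot}$ satisfies

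$$\mathbb E\,16^{M_n^{\rm tot}}\le2^{b/2}e^{15b/50}\le2^b.$$

Hence some server exceeds $b$ bits with probability at most $N8^{-b}\le1/(N2^b)\le1/(bd)$. On this publicly known event, nothing is sent and all users output zero. This adds at most $B^2/(bd)$ to the error, so it suffices to analyze the protocol without the cap.

*Averaging over the topology.* Condition (4) gives $\mathbb Ee^{\kappa_\ell/4}\le2e^{1/2}\le4$. Hence $\mathbb E\kappa_\ell^2\le C$. Since $\sum_\ell\sigma_\ell/\Xi\le1$, Jensen's inequality also gives $\mathbb E\mathcal E_\alpha^2\le4$. For $\ell\in V$ we have $1/d_{k\ell}\le\kappa_\ell/d$. By Cauchy–Schwarz,

$$\mathbb E\mathcal E_\alpha\le2,\qquad\mathbb E\big[\mathcal E_\alpha/d_{k\ell};\ \ell\in V\big]\le C/d.\tag{11}$$

*Error.* The user outputs $\hat h=\operatorname{Re}D^{-1}\sum_{j<D}\hat A_j\hat g_{\alpha_j}$. By (3), $\hat h-h(w^V)=\operatorname{Re}(E_1+E_2+E_3)$, where

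$$E_1=-\frac1D\int e^{a}g\,d\mu_D,\qquad E_2=\frac1D\sum_{j<D}\Big(\hat A_jg_{\alpha_j}-\int e^{a}g\,d\mu_j\Big),$$

$$E_3=\frac1D\sum_{j<D}\hat A_j(\hat g_{\alpha_j}-g_{\alpha_j}).$$

First, $|E_1|^2\le D^{-2}\int\|f_\alpha\|^2d\mu_D\le B^2/D$.

Second, given the topology, the summands of $E_2$ are independent and centered. Lemma 1 and (11) give

$$\mathbb E|E_2|^2\le\frac2{D^2}\sum_{j<D}\int\|f_\alpha\|^2d\mu_j\le\frac{2B^2}D.$$

Third, given the topology and the $\alpha_j$, the variables $\hat A_j$ and $\hat g_{\alpha_j}$ are independent. Apply Lemmas 1 and 2, and average over the topology using (11). The $j$-th summand of $E_3$ then has conditional second moment at most $C\Lambda_{\alpha_j}\|f_{\alpha_j}\|^2/(bd)$. By the Minkowski and Cauchy–Schwarz inequalities,

$$\mathbb E\big[|E_3|^2\mid(\alpha_j)\big]\le\frac C{bd}\Big(\frac1D\sum_{j<D}\Lambda_{\alpha_j}\Big)\Big(\frac1D\sum_{j<D}\|f_{\alpha_j}\|^2\Big).$$

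The first bracket is at most $\Lambda$ by (10), and the second has mean at most $B^2$. Adding the three bounds proves the lemma. ∎

## Appendix E. Proof of Lemma 4

Choose real numbers $\omega_1,\dots,\omega_D$ that are linearly independent over $\mathbb Q$, and let

$$\mathsf K(t)=\frac1D\sum_{j=1}^D\cos(\omega_jt_\ell).$$

This kernel involves one coordinate, so its index is at most $1+\pi^2<11$.

By Kronecker's theorem, the curve $t\mapsto(\omega_jt)_j$ is dense modulo $2\pi$. So for each $\epsilon\in\{\pm1\}^D$ there is $t_\epsilon$ with $|\cos(\omega_jt_\epsilon)-\epsilon_j|\le1/4$ for all $j$. Let $\epsilon$ be uniform, put $w_\ell=t_\epsilon$, and set the other coordinates to zero. With $\xi_j=\cos(\omega_jw_\ell)$, take the targets

$$h_u=\frac BD\sum_ju_j\xi_j,\qquad u\in\{\pm1\}^D.$$

The feature map $D^{-1/2}(\cos\omega_jw_\ell,\sin\omega_jw_\ell)_j$ shows that $\|h_u\|_{\mathcal H}\le B$.

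Fix the public randomness, and let $O$ be the user's observation. At most $bd_{k\ell}$ of its bits depend on $\epsilon$. Since the signs are independent,

$$\sum_j\mathrm I(\epsilon_j;O)\le\mathrm I(\epsilon;O)\le D/3.$$

Pinsker's inequality gives $\mathbb E[\mathbb E(\epsilon_j\mid O)^2]\le2\ln2\cdot\mathrm I(\epsilon_j;O)$. Therefore

$$\sum_j\mathbb E\operatorname{Var}(\epsilon_j\mid O)\ge D/2.\tag{12}$$

Using $\mathbb E(\xi_j\mid O)$ as an estimate of $\epsilon_j$ shows that

$$\mathbb E\operatorname{Var}(\epsilon_j\mid O)\le2\,\mathbb E\operatorname{Var}(\xi_j\mid O)+1/8.$$

So $\sum_j\mathbb E\operatorname{Var}(\xi_j\mid O)\ge D/8$. The best decoder for $h_u$ has error $\mathbb E\operatorname{Var}(h_u\mid O)$. Averaging over $u$ cancels the cross terms and leaves

$$\frac{B^2}{D^2}\sum_j\mathbb E\operatorname{Var}(\xi_j\mid O)\ge\frac{B^2}{8D}.\qquad∎$$

## Appendix F. Proof of Proposition 1

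(a) The observation of user $k$ depends on $w$ only through the coordinates with $d_{k\ell}>0$. So the stated conditional variance is a lower bound. To attain it, each server applies a Borel injection into $\mathbb R$ to its coordinates. Every user then recovers all of its covered coordinates and outputs the conditional mean.

(b) Take $\mathsf K(t)=e^{-\|t\|^2/2}$, let $w$ be uniform on $\{\pm1\}^2$, and let $h(w)=Bw_1w_2e^{-\|w\|^2/2}$. The Taylor expansion of the kernel shows that $\|h\|_{\mathcal H}=B$. For fixed randomness and training data, a linear decoder outputs a function of the form $\varphi_1(w_1)+\varphi_2(w_2)$. Every such function is orthogonal to $h$ in $L^2$. The error is therefore at least $\mathbb Eh^2=e^{-2}B^2$. ∎

## Appendix G. Proof of Theorem 3

Write $w=\pi X$ with $X$ uniform on $\{0,1\}^L$. Let $Y=(-1)^{\sum_\ell X_\ell}$, so that $h(w)=BY$. Fix the public randomness, and give the user all assignments and messages, $O=(\mathcal S_n,Z_n)_{n\le N}$. The links are independent of $(O,Y)$. The error is thus at least $B^2(1-\varepsilon)$, where

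$$\varepsilon=\mathbb E\,|\mathbb E(Y\mid O)|=d_{\rm TV}\big((O,Y),(O,-Y)\big).$$

We show that $\varepsilon\le1/2$.

Let $\ell$ be uniform on $[L]$. Let $O^t$ be the observation obtained when servers $1,\dots,t$ are given $X$ with coordinate $\ell$ flipped. Then $O^0=O$, and $(O^N,Y)$ has the law of $(O,-Y)$. It suffices to prove that

$$d_{\rm TV}\big((O^{t-1},Y),(O^t,Y)\big)\le\frac1{2N}\quad\text{for each }t.\tag{13}$$

Fix the sets $\mathcal S_n$ for $n\ne t$. Let $Q$ consist of $Y$ and the messages of these other servers. It is the same in both hybrids, is a function of $(X,\ell)$, and has at most $Nb$ bits.

The two hybrids coincide if $\ell\notin S:=\mathcal S_t$, so condition on $\ell\in S$. Put $r=64N^2b\le\Gamma$. Let $R$ be a uniform $r$-subset of $S$ containing $\ell$, and let $\mathcal G=(\ell,S,R,X_{S\setminus R})$.

*The other servers reveal little about $X_{R\setminus\{\ell\}}$.* Given $\ell$ and $X_\ell$, reveal the remaining $L-1$ coordinates in a uniformly random order. Let $\iota_j$ be the mutual information between $Q$ and the $j$-th of them, conditional on the order and on everything revealed earlier.

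The coordinates are independent, so conditioning on one more of them can only increase this information. By symmetry of the order, $\iota_j$ is nondecreasing. Since $\sum_j\iota_j\le Nb$, we get $\iota_j\le Nb/(L-\Gamma)$ for $j<\Gamma$.

Take the first $\Gamma-r$ revealed coordinates as $S\setminus R$, and the next $r-1$ as $R\setminus\{\ell\}$. The chain rule gives

$$\mathrm I(Q;X_{R\setminus\{\ell\}}\mid\mathcal G,X_\ell)\le\frac{Nbr}{L-\Gamma}\le\frac1{64N^2}.$$

In the input of server $t$, replace $X_{R\setminus\{\ell\}}$ by fresh uniform bits, leaving $(\mathcal G,X_\ell,Q)$ unchanged. By Pinsker's inequality, this changes each hybrid by at most $1/(8N)$ in total variation.

*Server $t$ reveals little about $X_\ell$.* Let $P_v$ be the law of the original message $Z_t$ given $\mathcal G$ and $X_\ell=v$. After the replacement, and given $(\mathcal G,X_\ell,Q)$, the message of server $t$ has law $P_{X_\ell}$ in one hybrid and $P_{1-X_\ell}$ in the other.

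Given $(S,R,X_{S\setminus R})$, the index $\ell$ is uniform on $R$ and independent of $(X_R,Z_t)$. The bits of $X_R$ are independent, so $\mathrm I(Z_t;X_\ell\mid\mathcal G)\le b/r$. By Pinsker's inequality,

$$\mathbb E\,d_{\rm TV}(P_0,P_1)\le2\sqrt{b/r}=\frac1{4N}.$$

The total distance is at most $2\cdot\frac1{8N}+\frac1{4N}=\frac1{2N}$, which proves (13). ∎
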